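# Balanced data-independent neighborhoods for vehicle routing with arbitrary demands cannot go far beyond one matching, unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which large neighborhoods of the Vehicle Routing Problem (VRP) can be explored in polynomial time when the demands of the $n$ customers are arbitrary. If the customers are glued into blocks and every tour takes at most two blocks, one matching computation is enough. We prove an approximate converse for neighborhoods that do not depend on the numerical data and are *balanced*: the current tours have at most $n^{1+o(1)}/k$ customers each, where $k$ is the largest number of tours of a neighbor. Suppose that, for a fixed $\varepsilon>0$ and all large $n$, at least $n^{\varepsilon n}$ systems of blocks are needed to cover such a neighborhood. Then exploring it in polynomial time implies NP ⊆ P/poly. The same conclusion follows if it partitions the customers in $k!\,n^{\varepsilon n}$ ways, whereas $k!$ is attained by an assignment problem.

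**Keywords:** local search, exponential neighborhood, vehicle routing problem, matching, non-uniform complexity

## 1 Introduction

A local search algorithm repeatedly replaces its current solution by a better one taken from a neighborhood. Large neighborhoods are attractive as long as their best member can be found quickly, and a basic question of the area is how large and how varied such a neighborhood can be [AEOP02, DW00]. For the traveling salesman problem, an assignment computation explores about $(n/2)!$ tours [Gut99]. In the other direction, Gutin and Yeo [GY03] proved that, unless NP ⊆ P/poly, no polynomially searchable neighborhood for the asymmetric problem has $\beta(n-j)!$ tours, for constants $\beta>0$ and $j$.

For the *Vehicle Routing Problem* (VRP), a central choice is which customers share a tour (see [TVW18]). Large neighborhoods that revise this choice have been searched heuristically [TP93, EOS06], with approximate costs [XK96], or by integer programming [DFT06]. Exact polynomial search is available when every tour is assembled from at most two prescribed pieces, as in the matching heuristics of [AG91, WH94]. Angel, Bampis and Pascual [ABP08] went further for *unit* demands: their multi-insertion neighborhood lets every tour receive many customers, and it is explored by a minimum cost flow. They also showed that exploring it is NP-hard for arbitrary demands. This leaves open whether a better designed neighborhood of comparable size could handle arbitrary demands.

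In this paper we show that, unless NP ⊆ P/poly, no balanced data-independent neighborhood can, and we identify the obstacle. The *cover number* of a neighborhood is the least number of ways of gluing the customers into blocks such that every neighbor, for one of these ways, has at most two blocks per tour. Let $k$ be the largest number of tours of a neighbor. For balanced data-independent neighborhoods we prove the following.

- If the cover number is at least $n^{\varepsilon n}$ for a fixed $\varepsilon>0$ and all large $n$, then polynomial time exploration implies NP ⊆ P/poly.
- The same holds if the neighbors partition the customers in at least $k!\,n^{\varepsilon n}$ ways. For tours of a fixed number $q\ge3$ of customers, the threshold is therefore $n^{(1/q+o(1))n}$ solutions, and it is attained. With unit demands, multi-insertion reaches $n^{(1/2-o(1))n}$ for even $q$.
- Suppose that the imbalance, defined below, is polylogarithmic. Then polynomial time exploration with cover number $(\ln n)^{c_nn}$, where $c_n\to\infty$, gives subexponential circuits for NP. This is the right order, since dynamic programming reaches $(\ln n)^{\Omega(n)}$.

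These results also apply to algorithms that may return any feasible solution at least as good as the best neighbor.

Apart from [ABP08, GY03], the closest work we know concerns maximal-in-range auctions [BDF+10, DSS15]. There, a large family of allocations is shown to shatter a set of items, on which a hard instance is then placed. A large shattered set is not enough here, since the easy assignment neighborhood already contains $\lfloor k/2\rfloor$ independent binary choices. We find instead many triples of loosely related customers that share a tour, and we wire them into a packing problem. The general tools are borrowed: conditioning on a sample to remove correlations [Mon08, RT12], sequential coupling [Mar86], extracting an expander by maximizing a density [KS94], a planted second moment argument in the spirit of [MNSZ22], and the replacement of randomness by advice [Adl78].

**Overview.** The rest of this section fixes the model. Section 2 defines the cover number and gives the positive results. Section 3 turns a neighborhood with a large cover number into a distribution on triples of customers. Section 4 uses this distribution to embed a network of wires. Section 5 derives the hardness results, and Section 6 discusses their scope.

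**Notation and definitions.** An instance of the VRP has a depot, $n$ customers with positive integer demands, a capacity $C$ and a distance matrix. A *solution* is a collection of tours through the depot in which every customer appears once. It is *feasible* if the total demand of each tour is at most $C$. Its *cost* is its total length. Its *partition* is the partition of the customers into tours, the order of the visits being forgotten.

A *neighborhood* is a pair $(S,N)$, where $S$ is the current solution and $N$ is a set of solutions containing $S$. It is *data-independent*: it is fixed before the distances, demands and capacity are known, and its infeasible members are then disregarded. This follows [DW00], and it includes the neighborhood of [ABP08] for any fixed set of mobile customers.

Let $q$ be the largest number of customers in a tour of $S$, and let $k$ be the largest number of tours in a member of $N$. The *imbalance* is $K=qk/n$. A sequence $(S_n,N_n)$ of neighborhoods, one for each $n$, is *balanced* if $K=n^{o(1)}$.

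**Example 1.** If moves never increase the number of tours, as in [ABP08], then $K$ is the ratio between the largest and the average number of customers in a tour of $S$. In all cases $K\le q$, so short current tours also guarantee balance.

An algorithm *dominates* $(S,N)$ if, on every instance for which $S$ is feasible, it returns a feasible solution that costs no more than any feasible member of $N$. It *explores* the neighborhood if its answer also belongs to $N$. The algorithm may be given any description of the neighborhood of polynomial length.

## 2 Matching based neighborhoods for arbitrary demands

A *block system* is a partition of the customers into sets called blocks. It *covers* a solution, or the partition of that solution, if the customer set of every tour is a union of at most two blocks. The *cover number* $\chi(N)$ is the least number of block systems that together cover all members of $N$. Clearly $\chi(N_1\cup N_2)\le\chi(N_1)+\chi(N_2)$.

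**Example 2.** Fix a block system in which each block fits in the vehicle, and fix a visiting order in each block. Join two blocks by an edge if they fit in the vehicle together, and weight the edge by the largest saving obtained by concatenating them. A maximum weight matching gives the best feasible solution whose tours are single blocks or concatenations of two blocks. The demands only decide which edges exist.

**Theorem 2.1** *If the members of $N$ have at most $k$ tours, then they have at most $9^k\,k!\,\chi(N)$ distinct partitions.*

**Proof:** A block system that covers a member of $N$ has at most $2k$ blocks. To describe a partition that it covers, mark each block as single, first of a pair or second of a pair. Then give a bijection between the first and the second blocks. There are at most $3^{2k}k!$ descriptions. □

**Theorem 2.2** *Fix $q\ge3$, let $n=qk$, and let $S$ have $k$ tours of $q$ customers. There are neighborhoods of $S$ with imbalance 1 that can be explored in polynomial time for arbitrary demands, one with $k!$ partitions and one with cover number at least $(\ln n)^{(1-2/q-o(1))n}$.*

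**Proof:** For the first, permute the last customers of the $k$ tours. Exploration is an assignment problem in which the overloaded pairs are forbidden.

For the second, let $g=\lfloor\ln n\rfloor$ and form $\lfloor k/g\rfloor$ groups of $g$ tours, leaving the other tours unchanged. Allow the customers of each group to be rearranged in any way into $g$ tours of $q$ customers. Dynamic programming over the $2^{qg}\le n^q$ subsets of each group explores this neighborhood.

Each group has at least $(g!)^{q-1}$ partitions. If a block system covers some neighbor, every block that meets a group is contained in it. By the previous proof, the system covers at most $9^gg!$ partitions of each group. The cover number is therefore at least $\big((g!)^{q-2}9^{-g}\big)^{\lfloor k/g\rfloor}=g^{(q-2-o(1))k}$. □

## 3 Reduction of a neighborhood to a distribution on triples

Until the end of the proof of Theorem 5.1, we fix a neighborhood $(S,N)$ and an integer $t$ such that

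$$t\ge\max\{1000,\ \ln n,\ K\}\qquad\text{and}\qquad \chi(N)>t^{150n}.\tag{1}$$

Every partition covers itself, so $\chi(N)\le n^n$. Hence $t^{150}<n\le e^t$. The constants have not been optimized.

We first select customers, called anchors, that will stand for the vehicles. Property (iii) below is what will keep $S$ feasible.

**Lemma 3.1** *There are a set $N'\subseteq N$ with $\chi(N')>t^{147n}$, a coloring of the customers by $0,1,\dots,t^2$, and disjoint sets $V$ (anchors) and $I$ (free customers) of customers of nonzero color, such that:*

*(i) in every member of $N'$, each tour is monochromatic, and each tour of nonzero color contains exactly one anchor;*

*(ii) all members of $N'$ induce the same partition of the customers outside $I$;*

*(iii) a tour of $S$ that contains an anchor of color $c$ contains no other customer of $V\cup I$ of color $c$.*

**Proof:** Fix $S'\in N$. For each of its tours choose a representative customer and a color in $\{1,\dots,t^2\}$, uniformly and independently. Call a customer $u$ *disturbed* if its tour in $S$ contains the representative of a tour of $S'$ that has the color of $u$ but does not contain $u$. The expected number of disturbed customers is at most $kq/t^2\le n/t$.

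Call a tour of $S'$ *spoiled* if its representative is disturbed. Whether $u$ is disturbed does not depend on the representative of its own tour. So the expected number of customers in spoiled tours is

$$\sum_{T}|T|\sum_{u\in T}\frac{\Pr(u\text{ is disturbed})}{|T|}\le \frac nt ,$$

where $T$ ranges over the customer sets of the tours of $S'$. Call a customer *lost* if it is disturbed or lies in a spoiled tour. Fix an outcome with at most $2n/t$ lost customers, and recolor the spoiled tours with 0.

The customers that are not lost are of three kinds. Representatives are *anchors*. Other customers that share a tour of $S$ with their representative are *residents*. The remaining ones are *free*. Property (i) holds for $S'$. So does (iii), because any other customer with the same color and the same tour of $S$ as an anchor is a resident or is lost.

The *record* of $S'$ lists the color and the kind of every customer, and the representative of every lost customer. It also determines the representative of a resident, which is the only anchor of its color in its tour of $S$. Solutions with the same record therefore satisfy (ii). The number of records is at most $(4(t^2+1))^n\,n^{2n/t}\le(8e^2t^2)^n\le t^{3n}$. By subadditivity of $\chi$, the solutions with some one record form a suitable set $N'$. □

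A member of $N'$ defines a map $f:I\to V$, which sends each free customer to the anchor of its tour. This map determines the partition. Let $F_0$ be the set of these maps and let $m=|I|$. From $t^{147n}<|F_0|\le n^m\le e^{tm}$ we get $m\ge n/t$.

There is a nonempty set $F\subseteq F_0$ such that

$$\text{no block system covers more than a fraction }t^{-146n}\text{ of }F.\tag{2}$$

Otherwise we could repeatedly cover such a fraction of the maps that remain. Since $|F_0|\le e^{tn}$, this would cover $F_0$ with at most $(tn+1)t^{146n}\le t^{147n}$ block systems, a contradiction.

A *triple* is an element $(a,v,b)$ of $I\times V\times I$. A map $f$ *realizes* it if $f(a)=f(b)=v$. A list of triples is *realizable* if a single $f\in F$ realizes all of them. A set or a distribution of triples is *symmetric* if it is invariant under $(a,v,b)\mapsto(b,v,a)$. A star denotes summation over an entry, as in $x(a,v,*)=\sum_b x(a,v,b)$.

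The next lemma gives a distribution in which no two customers are strongly tied, and whose independent samples are realizable after a few deletions. Put $s=\lfloor n/t^{47}\rfloor$.

**Lemma 3.2** *There are a symmetric probability distribution $x$ on triples, a symmetric set $\Omega_0$ of triples with distinct entries, and jointly distributed random triples $Y_1,\dots,Y_s$ and a random set $B\subseteq\{1,\dots,s\}$, such that:*

*(i) the $Y_i$ are independent with law $x$, and the list $(Y_i)_{i\notin B}$ is always realizable;*

*(ii) $\frac1s\sum_i\Pr(Y_i=\tau,\ i\in B)\le t^{-19}x(\tau)$ for every $\tau\in\Omega_0$;*

*(iii) $x(\Omega_0)\ge1/(4t^2)$;*

*(iv) for every $(a,v,b)\in\Omega_0$, each of $x(a,v,*)$, $x(*,v,b)$ and $x(a,*,b)$ is at most $t^{-144}/n$.*

**Proof:** Choose $f$ uniformly in $F$. Given $f$, draw independent triples $Z_1,Z_2,\dots$ as follows: $a$ is uniform in $I$, $v=f(a)$, and $b$ is uniform in $f^{-1}(v)$.

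*Removing correlations.* Let $h_j=H(Z_{j+1}\mid Z_1,\dots,Z_j)$, with entropy in natural units. By exchangeability $h_j$ is nonincreasing, and $0\le h_j\le3\ln n\le3t$. So some $j\in\{0,s,\dots,(t^{46}-1)s\}$ satisfies $h_j-h_{j+s}\le3t^{-45}$. Put $\Pi=(Z_1,\dots,Z_j)$. As $j\le n/t$, the variable $\Pi$ takes at most $e^{3n}$ values.

Given $\Pi$, all later triples have the same law $x_\Pi$. This law is symmetric, and its first entry is uniform on $I$. For $1\le i\le s$, consider the law of $Z_{j+i}$ given all its predecessors. Its expected relative entropy with respect to $x_\Pi$ is $h_j-h_{j+i-1}\le3t^{-45}$. By the inequalities of Pinsker and Jensen, the expected total variation distance between the two laws is at most $t^{-22}$.

Given $\Pi$, generate the pairs $(Z_{j+i},Y_i)$ in turn, each by an optimal coupling of these two laws. Let $B=\{i:Y_i\ne Z_{j+i}\}$. The $Z$'s keep their joint law, so they form a realizable list. Each $Y_i$ has law $x_\Pi$ whatever the earlier pairs are. Thus (i) holds conditionally on every value of $\Pi$. By Markov's inequality, with probability at least $1/2$ the value of $\Pi$ satisfies

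$$\mathbb E\big(|B|/s\ \big|\ \Pi\big)\le2t^{-22}.\tag{3}$$

*Finding good triples.* Put $\Delta=t^{145}$. For a given $\Pi$, call $a\in I$ and $v\in V$ *friends* if $x_\Pi(a,v,*)>1/(\Delta m)$. Call $a,b\in I$ friends if $a=b$ or $x_\Pi(a,*,b)>1/(\Delta m)$. A free customer has at most $2\Delta$ friends other than itself. A triple is *good* if no two of its entries are friends. We claim that, with probability greater than $1/2$,

$$x_\Pi(\text{good triples})\ge1/(2t^2).\tag{4}$$

Suppose not. Let $\theta(\Pi,f)$ be the probability that a new triple drawn from $f$ is good for $\Pi$. Its expectation given $\Pi$ is the left side of (4). Hence $\theta(\Pi,f)\le t^{-2}$ with probability at least $1/4$. Consider a pair $(\Pi,f)$ for which this happens.

For each anchor $v$, let $m_v=|f^{-1}(v)|$, and let $U_v$ consist of the members of $f^{-1}(v)$ that are not friends of $v$. If $U_v$ is nonempty, choose as its *leader* a member with the fewest non-friends in $U_v$. Call these non-friends *exceptions*, and let $y_v$ be their number. The map $f$ realizes at least $|U_v|y_v\ge y_v^2$ good triples with middle entry $v$, and each is drawn with probability $1/(mm_v)$. Summing over the anchors with $U_v\neq\emptyset$ and using the Cauchy–Schwarz inequality,

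$$t^{-2}\ \ge\ \sum_v\frac{y_v^2}{m\,m_v}\ \ge\ \frac1{m^2}\Big(\sum_vy_v\Big)^2 .$$

So there are at most $n/t$ exceptions.

Make one block of each leader together with its friends in $U_v$, and one block of what remains of each tour. This block system covers $f$. By Lemma 3.1(ii), it is determined by $\Pi$ and the following data:

- for each free customer, whether it is a leader or an exception, and otherwise the friend (anchor or leader) whose block it joins;
- the anchor of each exception.

The anchors of the leaders are not needed. So at most $e^{3n}(2\Delta+2)^nn^{n/t}\le(3e^4\Delta)^n$ block systems arise. They cover at least a quarter of $F$. By (2), they cover at most a fraction $(3e^4/t)^n<1/4$. This proves the claim.

*Choosing $\Omega_0$.* Condition on a value of $\Pi$ that satisfies (3) and (4), and let $x=x_\Pi$. By (3), the triples that violate the inequality in (ii) have $x$-mass at most $2t^{-3}$. Remove them and their mirror images from the good triples, and call the result $\Omega_0$. Then (ii) and (iii) hold, and (iv) follows from $m\ge n/t$. □

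We now pass to a well connected part of $\Omega_0$. For $X\subseteq I\cup V$, let $\mu(X)$ be the $x$-mass of the triples of $\Omega_0$ with all entries in $X$. Choose a nonempty set $U\subseteq I\cup V$ that maximizes $\mu(U)/|U|^{1+1/t}$. Let $\Omega$ be the set of triples of $\Omega_0$ inside $U$, let $\omega=\mu(U)$, and let $p$ be the distribution $x/\omega$ on $\Omega$.

For $a\in U\cap I$ and $v\in U\cap V$, put $\pi(a)=p(a,*,*)=p(*,*,a)$ and $\pi(v)=p(*,v,*)$. Consider the bipartite graph on $U$ in which the edge $av$ has weight $p(a,v,*)$. The weighted degree of a vertex $z$ is $\pi(z)$. Let $P$ be the transition matrix of the random walk on this graph.

**Lemma 3.3** *Let $\eta=t^{-140}$ and $\ell=2t^4$.*

*(i) For all $z\in U$, we have $\omega\pi(z)\ge1/(t^3n)$. In particular $\pi(z)\ge n^{-2}$.*

*(ii) Under $p$, given the value of one entry, another entry takes any fixed value with probability at most $\eta$. In particular $\pi(z)\le\eta$.*

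*(iii) All customers of $U$ have the same color, and $|P^\ell(a,a')/\pi(a')-1|\le1/n$ for all $a,a'\in U\cap I$.*

**Proof:** Comparing $U$ with $I\cup V$ gives $\omega/|U|\ge x(\Omega_0)/n^{1+1/t}\ge1/(4et^2n)$. Comparing it with a subset $X$ of size $\rho|U|$ gives

$$\mu(X)\le\rho^{1+1/t}\omega.\tag{5}$$

Taking $X=U\setminus\{z\}$, we see that the triples of $\Omega$ containing $z$ have $x$-mass at least $\omega/|U|$. This mass is at most $2\omega\pi(z)$, which proves (i). Part (ii) follows from (i) and Lemma 3.2(iv).

Let $0<\rho\le1/2$, and let $\kappa$ be the $p$-mass of the triples that meet both $X$ and $U\setminus X$. Applying (5) to both sets gives $\kappa\ge\rho(1-2^{-1/t})\ge\rho/(2t)$. Hence $\sum_{z\in X}\pi(z)\le2(\rho+\kappa)\le6t\kappa$. By symmetry of $p$, the edges leaving $X$ have weight at least $\kappa/2$. So the graph is connected and has conductance $\Phi\ge1/(12t)$. The ends of an edge of positive weight share a tour in some member of $N'$, so $U$ is monochromatic.

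Cheeger's inequality [SJ89] states that the second eigenvalue of the walk is at most $1-\Phi^2/2$, which is at most $\lambda=1-1/(288t^2)$. The graph is bipartite, so all eigenvalues other than the simple eigenvalues $\pm1$ have modulus at most $\lambda$. The stationary law is $\pi/2$. Since $\ell$ is even, each of the eigenvalues $\pm1$ contributes $\pi(a')/2$ to $P^\ell(a,a')$. The spectral expansion therefore gives

$$\left|\frac{P^\ell(a,a')}{\pi(a')}-1\right|\le\frac{\lambda^\ell}{\sqrt{\pi(a)\pi(a')}}\le n^2e^{-t^2/144}\le\frac1n .\qquad\square$$

## 4 Embedding of a network of wires

We define a network that depends only on $t$. It has *item nodes*, *bin nodes* and *cells*. A cell is an ordered triple consisting of an item node, a bin node and another item node.

Start with $2t$ item nodes, the *sources*, and $t$ bin nodes, the *targets*. For each $(r,i,j)$ with $1\le r,i\le t<j\le2t$, create a cell consisting of target $r$ and two new item nodes. This cell is the *fork* $(r,i,j)$. Join source $i$ to its first item node, and source $j$ to its second, by wires.

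A *wire* is a path $a_0,v_1,a_1,\dots,v_{t^5},a_{t^5}$ that starts at the source, alternates between item and bin nodes, and has new inner nodes. Each edge of the path is made into a cell by adding a new *dummy* item node as third entry. A wire is divided into $t$ consecutive *sections* of $\ell$ cells. There are $2t^3$ wires. The nodes other than the dummies are called *proper*, and there are at most $t^9$ of them.

A *pairing* is a set of $t$ forks that uses every target and every source index once. It *selects* the following cells:

- its $t$ forks;
- the cells on the edges $a_{h-1}v_h$ of the wires that lead to these forks;
- the cells on the edges $v_ha_h$ of all other wires.

The selected cells are pairwise disjoint and contain all proper nodes. One may picture each source pushing the items of one wire forward by one bin, so that the last item falls into a target.

A *placement* $\varphi$ maps item nodes to $U\cap I$ and bin nodes to $U\cap V$. Its weight is

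$$\prod_{\text{nodes }z}\pi(\varphi(z))\ \prod_{\text{cells }\xi}\frac{p(\varphi(\xi))}{\prod_{z\in\xi}\pi(\varphi(z))}.$$

We use the same formula for parts of the network. A wire can be cut in two ways.

- *Cutting a section.* Sum over the images of its inner nodes and dummies. If its ends have images $a$ and $a'$, the result is the weight of the remaining network times $P^\ell(a,a')/\pi(a')$. This factor lies in $[1-1/n,\,1+1/n]$.
- *Cutting a cell.* Sum over the image of its dummy. If its other nodes have images $a$ and $v$, the result is the weight of the remaining network times $P(a,v)/\pi(v)\le n^2$.

Once every wire has been cut, the incidence graph of nodes and cells is a forest. On a forest the weight is a probability distribution, which can be sampled as follows. In each component choose any root node and draw its image from $\pi$. Then move away from the root, drawing each cell from $p$ given the image of its parent node.

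Cutting one section in each wire shows that the total weight of all placements is at least $(1-1/n)^{2t^3}\ge1/2$. We also have $(1+1/n)^{2t^3}\le2$. From now on, $\varphi$ is random, with probability proportional to its weight.

**Lemma 4.1** *(i) With probability at least $3/4$, $\varphi$ is injective on the proper nodes.*

*(ii) Let $D=n/t^{66}$. For every nonempty set $T$ of pairwise disjoint cells and all triples $\tau_\xi\in\Omega$,*

$$\Pr\big(\varphi(\xi)=\tau_\xi\text{ for all }\xi\in T\big)\le\frac{30}{\omega}\,D^{|T|-1}\prod_{\xi\in T}x(\tau_\xi).$$

**Proof:** (i) Fix two proper nodes. In each wire, cut a section that has neither of them as an inner node. Sample the forest starting with the first node as a root. By Lemma 3.3(ii), the second node receives the same image with probability at most $\eta$. In the uncut network this probability is at most $4\eta$. Summing over the pairs gives at most $4t^{18}\eta<1/4$.

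(ii) If a wire has a section with no cell of $T$, cut that section. Otherwise the wire has at least $t$ cells of $T$. In that case cut one of its cells outside $T$, which exists because consecutive cells intersect. This costs a factor of at most $n^2\le e^{2t}$. No node of a cell of $T$ has been summed over. So the required probability is at most $4e^{2|T|}$ times the probability of the same event in the forest.

In each component that contains cells of $T$, call one of them *first* and take one of its nodes as the root. A first cell $\xi$ receives its prescribed image with probability $x(\tau_\xi)/\omega$.

Let $\xi$ be another cell of $T$, with parent node $z$. Given that $z$ is correctly placed, $\xi$ is correctly placed with probability at most $t^3n\,x(\tau_\xi)$, by Lemma 3.3(i). Since the cells of $T$ are disjoint, $z$ is not a root and is generated by a cell outside $T$. Whatever happened earlier, that cell places $z$ correctly with probability at most $\eta$. It generates only two nodes, so it plays this role for at most two cells of $T$.

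Multiplying the conditional probabilities, we may thus charge each non-first cell a factor $D_0\,x(\tau_\xi)$, where $D_0=t^3n\sqrt\eta=n/t^{67}$. Lemma 3.3 also gives $1/\omega\le t^3n\eta\le D_0$, which we use for all first cells but one. The probability in the forest is therefore at most $\omega^{-1}D_0^{|T|-1}\prod x(\tau_\xi)$. Finally, $4e^2<30$ and $e^2D_0\le D$. □

We now hide the images of the selected cells among the independent samples of Lemma 3.2.

**Lemma 4.2** *For each pairing, the images of the selected cells form a realizable list with probability at least $3/4$.*

**Proof:** Let $W=(W_1,\dots,W_w)$ be this list. Since $w\le t^9$, we have $s\ge2w$ and $s\ge4w^2D$. Let $g$ be the density of the law of $W$ with respect to the product law $x^{\otimes w}$. It vanishes outside $\Omega^w$.

Let $\mathbf i=(i_1,\dots,i_w)$ be a uniformly random list of distinct indices from $\{1,\dots,s\}$, independent of $(Y,B)$. The list $Y_{\mathbf i}=(Y_{i_1},\dots,Y_{i_w})$ has law $x^{\otimes w}$, and it is realizable if none of its indices lies in $B$. Hence

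$$\Pr(W\text{ is not realizable})\le\sum_{r=1}^w\mathbb E\big[g(Y_{\mathbf i})\,\mathbf 1(i_r\in B,\ Y_{i_r}\in\Omega)\big].$$

Fix $r$ and let $G=\mathbb E[g(Y_{\mathbf i})\mid Y,B,i_r]$. By Lemma 3.2(ii), the event in the $r$-th term has probability at most $t^{-19}\omega$. By the Cauchy–Schwarz inequality, that term is at most $(t^{-19}\omega\,\mathbb E G^2)^{1/2}$.

Let $\mathbf i'$ be a second list of indices with $i'_r=i_r$, drawn independently given $i_r$. Then $\mathbb EG^2=\mathbb E[g(Y_{\mathbf i})g(Y_{\mathbf i'})]$. Fix both lists, and let $T$ be the set of positions of $\mathbf i'$ whose index occurs in $\mathbf i$. Note that $r\in T$.

Average first over the samples whose indices occur only in $\mathbf i'$. This turns $g(Y_{\mathbf i'})$ into a value of the density of $(W_h)_{h\in T}$, which is at most $30D^{|T|-1}/\omega$ by Lemma 4.1(ii). The remaining factor $g(Y_{\mathbf i})$ has mean 1.

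Now reveal the entries of $\mathbf i'$ other than the $r$-th one by one. Each occurs in $\mathbf i$ with conditional probability at most $w/(s-w)\le2w/s$. Therefore

$$\mathbb EG^2\le\frac{30}\omega\,\mathbb E D^{|T|-1}\le\frac{30}\omega\Big(1+\frac{2wD}s\Big)^w\le\frac{60}\omega .$$

The failure probability is at most $w\sqrt{60t^{-19}}\le\sqrt{60/t}<1/4$. □

**Corollary 4.3** *There is a list of at most $t^2$ placements, each injective on the proper nodes, such that for every pairing one of them maps the selected cells to a realizable list.*

**Proof:** The law of $\varphi$ does not depend on the pairing. By the two lemmas, $\varphi$ is injective on the proper nodes and serves a given pairing with probability at least $1/2$. There are $(t!)^2<2^{t^2}$ pairings, so $t^2$ independent placements serve all of them with positive probability. Discard those that are not injective on the proper nodes. □

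## 5 Case where the cover number is large

We reduce from NUMERICAL MATCHING WITH TARGET SUMS (NMTS), which is NP-complete in the strong sense [GJ79, SP17]. The input consists of positive integers $y_1,\dots,y_{2t}$ and $z_1,\dots,z_t$ with $\sum y_i=\sum z_r$. The question is whether some pairing satisfies $y_i+y_j=z_r$ for each of its forks $(r,i,j)$.

**Theorem 5.1** *Let $(S,N)$ and $t$ satisfy (1). There is an advice string of length polynomial in $n$ with the following property. From it and any NMTS instance with $t$ targets, one can compute in polynomial time a number $\Lambda$ and at most $t^2$ VRP instances, with $S$ feasible in all of them, such that:*

*(i) if the answer is yes, one of the instances has a feasible member of $N$ of cost $\Lambda$;*

*(ii) if the answer is no, none of the instances has any feasible solution of cost at most $\Lambda$.*

*The distances are symmetric, take the values 0 and 1, and satisfy the triangle inequality. The demands and the capacity are bounded by a polynomial in $n$ and $\sum y_i$.*

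**Proof:** Let $A$ be the set of all customers having the color of $U$, and let $V_A=V\cap A$. The advice consists of $A$, $V_A$ and the placements of Corollary 4.3. Put $\Lambda=2|V_A|$.

Let $M=1+\sum y_i$. Put $\sigma_i=y_i+3M$ for $i\le t$, $\sigma_i=y_i+4M$ for $i>t$, and $\beta_r=z_r+7M$. Items of sizes $\sigma_1,\dots,\sigma_{2t}$ fit into bins of sizes $\beta_1,\dots,\beta_t$ if and only if the answer is yes. Indeed, every bin must be exactly full, and $3+4$ is the only way to write 7 as a sum of threes and fours.

*Construction.* We build one instance for each placement $\varphi$. The image of a proper item node on a wire leaving source $i$, the ends included, gets *size* $\sigma_i$. The image of a bin node on such a wire gets *room* $\sigma_i$. The image of target $r$ gets room $\beta_r$. The other members of $V_A$ get room 0. Let $R$ be the sum of the sizes of all these customers. No room exceeds $R$.

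The capacity is $C=3Rn+n-1$. The demand of a customer is

- $n\sigma$, if it has size $\sigma$;
- $n(3R-\beta)$, if it is a member of $V_A$ with room $\beta$;
- 1, otherwise.

A tour with no member of $V_A$ respects the capacity, and a tour with two or more does not. A tour with exactly one respects the capacity if and only if the sizes in the tour add up to at most the room of that member. By Lemma 3.1(iii), $S$ is feasible.

The distance between two vertices is 1 if exactly one of them lies in $A$, and 0 otherwise. The depot is not in $A$, so every tour that meets $A$ costs at least 2.

*Proof of (i).* Take a pairing that solves the NMTS instance, and a placement that serves it. Some $f\in F$ realizes the images of the selected cells. Consider a member of $N'$ with map $f$. Every proper item node lies in exactly one selected cell, so the anchor of every customer with a size is known. The image of a bin node of a wire receives one such customer, whose size equals its room. The image of target $r$ receives two, of total size $\beta_r$. The other anchors receive none.

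This solution is therefore feasible. By Lemma 3.1(i), it has $|V_A|$ tours with all their customers in $A$, and its other tours avoid $A$. Its cost is $\Lambda$.

*Proof of (ii).* Suppose that one of the instances has a feasible solution of cost at most $\Lambda$. The members of $V_A$ lie in different tours, so no further tour meets $A$. Hence all the sizes are packed into the rooms.

Consider the images of $v_h$ and $a_h$ on some wire, with $h\ge1$. The room of the first equals the size of the second. If the item is not in this bin, exchange it with the whole content of the bin. The packing remains valid. Now delete both the bin and the item. After doing this for all wires and all $h$, we are left with a packing of $\sigma_1,\dots,\sigma_{2t}$ into $\beta_1,\dots,\beta_t$. So the answer is yes. □

Our main result follows.

**Theorem 5.2** *Let $(S_n,N_n)$ be a sequence of data-independent neighborhoods that is dominated, for arbitrary demands, by a polynomial or even pseudo-polynomial time algorithm.*

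*(a) If the sequence is balanced, and $\chi(N_n)\ge n^{\varepsilon n}$ for some fixed $\varepsilon>0$ and all large $n$, then NP ⊆ P/poly.*

*(b) If the imbalance is $(\ln n)^{O(1)}$ and $\ln\chi(N_n)/(n\ln\ln n)\to\infty$, then for every $\gamma>0$, every language in NP has circuits of size $2^{O(L^\gamma)}$ on inputs of length $L$.*

**Proof:** Consider an NMTS instance with $t$ targets, written in unary. Bounded values of $t$ are handled by enumeration. If $n$ is such that (1) holds, we build the instances of Theorem 5.1 and run the algorithm on each. The answer is yes exactly when some returned solution costs at most $\Lambda$. The time is polynomial in $n$ and the input length, and the advice depends only on $t$.

For (a), take $n=t^{\lceil151/\varepsilon\rceil}$. Then (1) holds for large $t$, so unary NMTS belongs to P/poly.

For (b), take $n=\lfloor\exp(t^{\gamma'})\rfloor$ with a sufficiently small fixed $\gamma'>0$. Again (1) holds for large $t$, so unary NMTS has circuits of size $2^{O(L^{\gamma'})}$. Every language in NP reduces to it with a polynomial increase in length, and $\gamma'$ can be taken arbitrarily small. □

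**Corollary 5.3** *Assume NP ⊄ P/poly and fix $\varepsilon>0$. Let $(S_n,N_n)$ be a balanced sequence of data-independent neighborhoods whose members have at most $k_n\le n$ tours. If $N_n$ has at least $k_n!\,n^{\varepsilon n}$ distinct partitions for all large $n$, then no polynomial time algorithm dominates the sequence for arbitrary demands. If all tours of all neighbors have $n^{o(1)}$ customers, it is enough that $|N_n|\ge k_n!\,n^{\varepsilon n}$ for all large $n$.*

**Proof:** By Theorem 2.1, $\chi(N_n)\ge9^{-n}n^{\varepsilon n}\ge n^{\varepsilon n/2}$ for large $n$, so Theorem 5.2(a) applies. If tours have $n^{o(1)}$ customers, each partition belongs to only $n^{o(n)}$ solutions, and the second statement follows from the first. □

By Theorem 2.2, the factor $k_n!$ in the corollary cannot be replaced by a smaller fixed power of it. Likewise, the order $n\ln\ln n$ in Theorem 5.2(b) is attained by a polynomially searchable neighborhood.

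**Example 3.** Let $S$ have $k$ tours of $q$ customers, with $q\ge4$ fixed and even, and let every second customer be mobile. The multi-insertion neighborhood has imbalance 1 and at least $(k!)^{q/2}$ partitions. Its cover number is therefore at least $n^{(1/2-1/q-o(1))n}$. It is explored in polynomial time for unit demands [ABP08, Corollary 4.1], so our results need non-unit demands.

They also need some assumption of balance. Add to this neighborhood a solution with a single tour, and make that the current solution. Whenever it is feasible, every solution is feasible, and a matching computation explores the neighborhood.

One can notice that very little variation in the demands is needed when all tours of all neighbors have exactly $q$ customers. In the proof of Theorem 5.1, add $nC$ to every demand and $qnC$ to the capacity. The feasibility of the members of $N$ is unchanged, and no tour can have more than $q$ customers. Since $|A|=q|V_A|$, a feasible solution of cost at most $\Lambda$ serves $A$ by $|V_A|$ tours of exactly $q$ customers. These tours satisfy the original capacity constraint, so the proof goes through. For such neighborhoods, the hardness results hold even if all demands are within a factor $1+1/n$ of one another.

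## 6 Conclusion

The hardness found in [ABP08] for arbitrary demands is not a peculiarity of multi-insertion. Unless NP ⊆ P/poly, it affects every balanced data-independent neighborhood whose cover number is at least $n^{\varepsilon n}$ for all large $n$. For tours of a fixed length, under the same assumptions, the assignment of one customer per tour already attains the best possible exponent.

The results have limits. They say nothing about the order of the visits inside the tours, and a small cover number does not imply that a neighborhood is easy. Theorem 5.2(a) is void when there are only $n^{o(1)}$ tours, since there are then only $n^{o(n)}$ partitions. Finally, the results do not cover neighborhoods that are built after looking at the demands, for instance by exchanging only customers of equal demand. This is the natural place to look for larger polynomially searchable neighborhoods.

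## References

- [ABP08] E. Angel, E. Bampis, and F. Pascual. An exponential (matching based) neighborhood for the vehicle routing problem. *Journal of Combinatorial Optimization*, 15(2):179–190, 2008.
- [Adl78] L. Adleman. Two theorems on random polynomial time. In *Proc. FOCS*, 1978.
- [AEOP02] R.K. Ahuja, Ö. Ergun, J.B. Orlin, and A.P. Punnen. A survey of very large-scale neighborhood search techniques. *Discrete Applied Mathematics*, 123:75–102, 2002.
- [AG91] K. Altinkemer and B. Gavish. Parallel savings based heuristics for the delivery problem. *Operations Research*, 39:456–469, 1991.
- [BDF+10] D. Buchfuhrer, S. Dughmi, H. Fu, R. Kleinberg, E. Mossel, C. Papadimitriou, M. Schapira, Y. Singer, and C. Umans. Inapproximability for VCG-based combinatorial auctions. In *Proc. SODA*, 2010.
- [DFT06] R. De Franceschi, M. Fischetti, and P. Toth. A new ILP-based refinement heuristic for vehicle routing problems. *Mathematical Programming*, 105:471–499, 2006.
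- [DSS15] A. Daniely, M. Schapira, and G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. In *Proc. STOC*, 2015.
- [DW00] V.G. Deineko and G.J. Woeginger. A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem. *Mathematical Programming*, 87:519–542, 2000.
- [EOS06] Ö. Ergun, J.B. Orlin, and A. Steele-Feldman. Creating very large scale neighborhoods out of smaller ones by compounding moves. *Journal of Heuristics*, 12:115–140, 2006.
- [GJ79] M.R. Garey and D.S. Johnson. *Computers and Intractability*. W.H. Freeman, 1979.
- [Gut99] G. Gutin. Exponential neighbourhood local search for the traveling salesman problem. *Computers and Operations Research*, 26:313–320, 1999.
- [GY03] G. Gutin and A. Yeo. Upper bounds on ATSP neighborhood size. *Discrete Applied Mathematics*, 129:533–538, 2003.
- [KS94] J. Komlós and E. Szemerédi. Topological cliques in graphs. *Combinatorics, Probability and Computing*, 3:247–256, 1994.
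- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.
- [MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.
- [RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.
- [SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133, 1989.
- [TP93] P.M. Thompson and H.N. Psaraftis. Cyclic transfer algorithms for multivehicle routing and scheduling problems. *Operations Research*, 41:935–946, 1993.
- [TVW18] T.A.M. Toffolo, T. Vidal, and T. Wauters. Heuristics for vehicle routing problems: Sequence or set optimization? arXiv:1803.06062, 2018.
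- [WH94] P. Wark and J. Holt. A repeated matching heuristic for the vehicle routeing problem. *Journal of the Operational Research Society*, 45:1156–1167, 1994.
- [XK96] J. Xu and J.P. Kelly. A network flow-based tabu search heuristic for the vehicle routing problem. *Transportation Science*, 30:379–393, 1996.
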